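# Prior-dependent limits of value-targeted posterior sampling reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Luo (2024) bound the Bayesian regret of posterior sampling reinforcement learning (PSRL) in linear mixture MDPs by tracking one number per transition, the sampled value of the next state. This work asks whether the algorithm, like its analysis, can learn from these value targets alone. It cannot, even with the correct prior, the exact likelihood of every target, exact sampling and exact planning. We construct one instance, with horizon three and independent stages, on which the Bayesian regret is at least $cL$ for every number of episodes $L$. We also determine what survives. For stage-independent priors on $N$ models, fixed horizon $H\ge3$ and large $L$, the worst-case Bayesian regret is $\sqrt{NL}$ up to logarithmic factors in $N$. The lower bound holds in dimension $d=O(\log N)$. Without stage independence, two models suffice for linear regret.

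## 1 Introduction

A model used for planning only has to predict future values well. Value-targeted regression (Ayoub et al., 2020) makes this a learning rule: it fits the model to the value of the next state and ignores the state's other features. Combined with optimism, this rule is nearly minimax optimal in linear mixture MDPs (Zhou et al., 2021).

**Motivation.** Li and Luo (2024) bring the same perspective to PSRL. Their variance reduction theorem measures learning only through the value targets. Their algorithm, however, still conditions on whole transitions. It is tempting to put the likelihood of the target into Bayes' rule and discard the rest. Every observation that the analysis credits would still be used, and every likelihood factor would still be correct.

**Important Question.**

> *Does posterior sampling still learn when its posterior is updated on value targets only?*

### 1.1 Key Contributions

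We call the resulting algorithm VT-PSRL.

- **Permanent failure (Theorem 1).** VT-PSRL has linear Bayesian regret on a fixed instance that satisfies all the assumptions of Li and Luo. So no sublinear bound in terms of dimension, horizon and prior covariance exists.
- **The rate for finite priors (Theorems 2 and 3).** With independent stages and $N$ models, the Bayesian regret is $O(H^2\sqrt{NL\log N})$. At horizon three this is tight within a factor $\log N$, on instances where $N$ is exponential in $d$.
- **The role of independence (Proposition 1).** With correlated stages, the regret can be linear for $N=d=2$.

### 1.2 Preview of Technical Novelty

*Selective measurement.* Next states of equal value can lead to different experiments at the following stage. The belief about that stage then stores information about the earlier one. Planning passes this information back into the choice of earlier experiments, and the value-targeted likelihood does not account for it.

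*Selective measurement at every scale.* For permanent failure, we make this effect accumulate without limit in fixed dimension. The later belief walks down a binary tree along the digits of an earlier parameter, although the two parameters are independent.

*Hybrid argument.* The sampled and true models need not have the same law. We replace that identity by a comparison along models that are true in the early stages and sampled in the later ones.

### 1.3 Related Works

**Value-targeted learning.** Ayoub et al. (2020) report that value-targeted regression performs poorly with $\epsilon$-greedy exploration. Jiang (2024) gives counterexamples for multi-step reward prediction losses. Arumugam and Van Roy (2022) combine value equivalence with posterior sampling, but they compress the sampled model and keep the full posterior. We know of no earlier regret analysis of the update studied here.

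**Randomized exploration.** Hamidi and Bayati (2020) show that linear Thompson sampling can fail for exponentially many rounds under distributional mismatch. Zhang (2022) shows that Thompson sampling can be suboptimal in frequentist regret and adds an optimistic term. For two actions and two models, Liu and Li (2016) prove worst-case frequentist regret of order $\sqrt{L/p}$, where $p\le1/2$ is the prior mass of the truth. Their upper bound assumes bounded likelihood ratios. We use their observation that the inverse posterior mass of the truth is a martingale, and their small-gap arm. In our lower bounds, the truth is drawn from the agent's own prior.

**Bayesian regret analysis.** Following Osband et al. (2013) and Li and Luo (2024), Goo and Hong (2026) obtain the minimax leading rate $\tilde O(d\sqrt{H^3L})$ for PSRL under arbitrary joint priors. All these results use the full posterior. The update of VT-PSRL is a partial likelihood (Cox, 1975). Our examples combine non-ignorable selection (Rubin, 1976) with the preference of Bayes factors for point hypotheses (Lindley, 1957), and the algorithm generates the selection itself.

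## 2 Preliminaries

**Linear mixture MDPs.** State and action spaces are countable, and the stages are $h=0,\dots,H-1$. The initial distribution and the rewards $R(h,s,a)\in[0,1]$ are known. A model is $\Theta=(\theta_0,\dots,\theta_{H-1})$ with $\theta_h\in\mathbb R^d$. For $x=(h,s,a)$ and known features $\phi$,
$$P_{\theta_h}(s'\mid x)=\langle\theta_h,\phi(s'\mid x)\rangle,\qquad \phi_V(x):=\sum_{s'}\phi(s'\mid x)V(s').$$
Let $\bar V^\Theta_\pi$ be the expected return of policy $\pi$, and let $\bar V^\Theta_*$ be the optimal return. We assume that the maxima in value iteration are attained, and we fix any measurable rule for breaking ties.

**Bayesian RL and regret.** The true model $\Theta^*$ has prior $\mu$, and the agent plays $\pi_\ell$ in episode $\ell$. Define
$$\Re(\Theta^*,L)=\sum_{\ell=1}^L\mathbb E\big[\bar V^{\Theta^*}_*-\bar V^{\Theta^*}_{\pi_\ell}\mid\Theta^*\big],\qquad \mathfrak B\Re(L)=\mathbb E_{\Theta^*\sim\mu}\,\Re(\Theta^*,L).$$

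**Definition 1 (Value-targeted likelihood).** The law of the target $V(s')$ under $\theta$ is
$$q_\theta(y\mid x,V):=P_\theta\big(\{s':V(s')=y\}\mid x\big).$$

> **Algorithm 1: VT-PSRL (episode $\ell$, starting from $\mu_1=\mu$)**
>
> 1. Sample $\hat\Theta_\ell\sim\mu_\ell$.
> 2. Compute its optimal policy $\pi_\ell$ and value functions $\hat V_{\ell,h}$ by value iteration.
> 3. Run $\pi_\ell$. Record $x_{\ell,h}=(h,s_{\ell,h},a_{\ell,h})$ and $Y_{\ell,h+1}=\hat V_{\ell,h+1}(s_{\ell,h+1})$.
> 4. Set $\mu_{\ell+1}(d\Theta)\propto\mu_\ell(d\Theta)\prod_h q_{\theta_h}(Y_{\ell,h+1}\mid x_{\ell,h},\hat V_{\ell,h+1})$.

PSRL is the same algorithm with $P_{\theta_h}(s_{\ell,h+1}\mid x_{\ell,h})$ in step 4. The value-targeted factor is at least as large as this one, so the normalizing constant is almost surely positive. We call $\mu_\ell$ the *belief*. If $\mu$ is a product over stages, then so is $\mu_\ell$, and we write its factors as $\mu_{\ell,h}$.

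## 3 Bayesian regret bounds for VT-PSRL

The following assumptions are those of Li and Luo.

**Assumption 1.** $\|\phi_V(x)\|_2\le1$ whenever $V$ takes values in $[0,1]$.

**Assumption 2.** The parameters $\theta^*_0,\dots,\theta^*_{H-1}$ are independent.

**Assumption 3.** $\|\theta_h^*\|_2\le B$ almost surely, for a constant $B$.

> **Theorem 1 (Permanent failure).** There are a linear mixture MDP and a prior satisfying Assumptions 1–3, with $H=3$ and $d\le2000$, and a constant $c>0$, such that VT-PSRL has
> $$\mathfrak B\Re(L)\ge cL\qquad\text{for every }L\ge1.$$

Under independence, such an example needs infinitely many models.

> **Theorem 2 (Prior-dependent upper bound).** Let Assumption 2 hold, and let $\theta_h^*$ take $N_h<\infty$ values. Write $p_h=\mu_{1,h}(\theta_h^*)$ and $N=\prod_hN_h$. Then VT-PSRL satisfies
> $$\Re(\Theta^*,L)\le H\sqrt L\sum_{h=0}^{H-1}\left[\sqrt{\frac{2}{p_0\cdots p_h}}+\sqrt{eN_h\log\frac{e^2}{p_h}}\right].$$
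> Consequently $\mathfrak B\Re(L)\le4H^2\sqrt{NL\log(e^2N)}$.

> **Theorem 3 (Matching lower bound).** There are absolute constants $c,C>0$ with the following property. Let $n\ge5$, $U=\binom{2n}{n}$ and $L\ge Cn^2\log n$. There is an instance satisfying Assumptions 1–3, with $H=3$, two actions, $O(n)$ states, $d=2n+1$ and $N=(U+1)(2n+1)$, on which VT-PSRL has
> $$\mathfrak B\Re(L)\ge c\min\left\{\sqrt{UL},\ \frac{L}{n\sqrt{\log n}}\right\}.$$

**Remark 1 (Worst-case rate).** Take $H=3$, $N$ large and $L\ge N\log^2N$. Over stage-independent priors on at most $N$ models, the worst-case Bayesian regret lies between $c\sqrt{NL/\log N}$ and $C\sqrt{NL\log N}$. For the lower bound, use the largest admissible $n$ in Theorem 3. Appending stages without reward extends it to $H>3$. Since $U\ge2^{d-1}/d$, the coefficient of $\sqrt L$ is exponential in the dimension.

**Proposition 1 (Correlated stages).** *Without Assumption 2, there is an instance with $H=3$ and $N=d=2$ on which $\mathfrak B\Re(L)\ge L/8$ for every $L$.*

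**Comparison with Li and Luo (2024).** Let $\Gamma_h$ be the prior covariance of $\theta_h^*$. Under Assumptions 1 and 2, their Theorem 1 bounds the Bayesian regret of PSRL by
$$\sqrt{2dH^3L\textstyle\sum_h\log\det(I+L\Gamma_h)}.$$
This is $O(\sqrt{L\log L})$ on the instance of our Theorem 1, and $\tilde O(d\sqrt L)$ on that of Theorem 3. Optimistic value-targeted regression also has regret $\tilde O(\sqrt L)$ on both, with polynomial dependence on $d$ and $B$ (Ayoub et al., 2020). Thus posterior sampling and value targets each succeed on instances where their combination fails.

**Comparison with Liu and Li (2016).** A bandit with countably many reward values is the case $H=2$ in which the next state is the reward. VT-PSRL is then Thompson sampling. Theorem 2 gives regret $O(\sqrt{L/p}+\sqrt{NL\log(e/p)})$ for any number of actions, with no condition on likelihood ratios.

## 4 A partial-likelihood perspective of model learning

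**Model-based regret decomposition.** The regret of episode $\ell$ is
$$\underbrace{\bar V_*^{\Theta^*}-\bar V_*^{\hat\Theta_\ell}}_{\text{pessimism}}+\underbrace{\bar V^{\hat\Theta_\ell}_{\pi_\ell}-\bar V^{\Theta^*}_{\pi_\ell}}_{\text{estimation error}}.$$
Put $X_{\ell,h}=\phi_{\hat V_{\ell,h+1}}(x_{\ell,h})$ and $\delta_{\ell,h}(\theta)=\langle\theta-\theta_h^*,X_{\ell,h}\rangle$. By the simulation lemma (Li and Luo, 2024, Lemma 1), the estimation error equals the conditional expectation of $\sum_h\delta_{\ell,h}(\hat\theta_{\ell,h})$ given the two models.

For PSRL, pessimism has mean zero. This remains true for VT-PSRL if only one stage $h$ is uncertain. In that case, given the record $(\hat\Theta_j,x_{j,h},Y_{j,h+1})_{j<\ell}$, the pair $(\hat\Theta_\ell,x_{\ell,h})$ is independent of $\Theta^*$. By induction, $\mu_\ell$ is the exact posterior given this record. All our examples have exactly two uncertain stages.

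### 4.1 Pessimism along hybrid models

Let $\mathbb E_\ell$ condition on $\Theta^*$ and the history before episode $\ell$. In the setting of Theorem 2, let $\bar\theta_{\ell,h}$ be the mean of $\mu_{\ell,h}$, and put
$$p_{\ell,h}=\mu_{\ell,h}(\theta^*_h),\qquad I_{\ell,h}=\mathbb E_\ell\big[\delta_{\ell,h}(\bar\theta_{\ell,h})^2\big].$$

> **Lemma 1 (Hybrid lemma).**
> $$\mathbb E_\ell\big[\bar V_*^{\Theta^*}-\bar V_*^{\hat\Theta_\ell}\big]\le\sum_{h=0}^{H-1}\sqrt{\frac{I_{\ell,h}}{p_{\ell,0}\cdots p_{\ell,h}}}.$$

Appendix A proves the lemma and Theorem 2.

### 4.2 Selective measurement

All our instances have absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and $\mathsf{win}$ pays 1 at stage 2. Rewards that are not mentioned are zero. Transitions that are not mentioned lead to $\mathsf{lose}$. A *safe* action pays $1/2$ and leads to $\mathsf{lose}$.

**The instance of Theorem 3.** Stage 0 depends on a set $S\subseteq\{1,\dots,2n\}$. It is empty with probability $1/2$, and otherwise it is a uniform $n$-subset. Stage 1 depends on an independent $w\in\{0,\dots,2n\}$, with $\mathbb P(w=0)=9/10$ and $\mathbb P(w=i)=1/(20n)$ for $i\ge1$.

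The initial state is $\mathsf{bet}$ with probability $1/2$. It is each of $\mathsf{write}_i$ and $\mathsf{query}_i$, for $1\le i\le2n$, with probability $1/(8n)$. The actions are 0 and 1.

- At $\mathsf{bet}$, action 0 is safe. Action 1 leads to $\mathsf{win}$ with probability $\frac12+\Delta$ if $S\ne\emptyset$, and with probability $\frac12-\Delta$ if $S=\emptyset$.
- The state $\mathsf{write}_i$ leads to $\mathsf{guess}_i$ if $i\in S$, and to $\mathsf{win}$ otherwise. At $\mathsf{guess}_i$, action $a$ leads to $\mathsf{win}$ exactly when $a=\mathbf 1\{w=i\}$.
- At $\mathsf{query}_i$, action 0 is safe. Action 1, which we call *asking $i$*, leads to $\mathsf{answer}(i,b)$ with $b=\mathbf 1\{i\in S\}$. That state pays $b/4$ and leads to $\mathsf{win}$ exactly when $w=i$.

The transition probabilities are linear in $(1,\mathbf 1_S)$ at stage 0, because $\mathbf 1\{S\ne\emptyset\}=|S|/n$. At stage 1 they are linear in $(1,(\mathbf 1\{w=i\})_{i\ge1})$. Rescaling features and parameters gives Assumptions 1–3.

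Suppose $S\neq\emptyset$ and $w=0$. The agent asks $i$ only when its sample has $\hat w=i$. For $i\in S$, a visit to $\mathsf{guess}_i$ usually refutes this hypothesis first. So the agent tends to ask exactly the indices outside $S$, and it reads the negative answers as strong evidence for $S=\emptyset$. Appendix B gives the proof.

### 4.3 Selective measurement at every scale

Fix the constants
$$r=10^{-10},\qquad m=650,\qquad \alpha_k=r^{2k+3},\qquad\gamma_k=r^{3k+1}\alpha_k .$$
Let $\mathcal T$ be the tree of finite strings over $\{+1,-1\}$, including the empty string. Write $|v|$ for the length of $v$, $vb$ for $v$ followed by the sign $b$, and $\bar b=-b$. For finite or infinite strings define
$$\chi(v)=\sum_{j\ge0}v_jr^j,\qquad D(v,v')=\tfrac15\big(\chi(v)-\chi(v')\big)^2 .$$
If $v\ne v'$ and their longest common prefix has length $k$, summing geometric series gives
$$r^{2k}/20\le D(v,v')\le r^{2k}.\tag{1}$$
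For an extra symbol $\bot$, set $D(\bot,\bot)=0$ and $D(\bot,v)=D(v,\bot)=1$.

**The instance of Theorem 1.** Stage 0 depends on a bit $z$ with $\mathbb P(z=1)=\varepsilon$, where $\varepsilon>0$ is an absolute constant chosen in Appendix C. When $z=1$, it also depends on independent uniform infinite strings $u^1,\dots,u^m$. Stage 1 depends on independent $w^1,\dots,w^m\in\mathcal T\cup\{\bot\}$, independent of stage 0, with
$$\mathbb P(w^i=\bot)=1/2,\qquad\mathbb P(w^i=v)=4^{-|v|-1}.$$

The action set is $\mathcal T\cup\{\bot\}$. The initial state is $\mathsf{bet}$ with probability $1/2$. It is each of $(i,+)$, $(i,-)$ and $(i,?)$, for $1\le i\le m$, with probability $1/(6m)$.

At $\mathsf{bet}$, action $\bot$ is safe. Every other action leads to $\mathsf{win}$ exactly when $z=1$. The remaining stage-0 transitions are as follows.

| State and action | If $z=0$ | If $z=1$ |
|---|---|---|
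| $(i,\cdot)$, action $\bot$ | $\mathsf{check}(i,\bot)$ | $\mathsf{win}$ |
| $(i,b)$ with $b=\pm$, action $v$ | $\mathsf{check}(i,v)$ | $\mathsf{test}(i,vb)$ with probability $D(u^i,v\bar b)$, otherwise $\mathsf{win}$ |
| $(i,?)$, action $v$ | $\mathsf{check}(i,v)$ | $\mathsf{lose}$ with probability $\gamma_{\lvert v\rvert}D(u^i,v)$, otherwise $\mathsf{win}$ |

Actions have no effect at stage 1.

- The state $\mathsf{check}(i,a)$ leads to $\mathsf{lose}$ with probability $D(w^i,a)$, and otherwise to $\mathsf{win}$.
- The state $\mathsf{test}(i,vb)$ pays $\alpha_{|v|}D(v,vb)$. It leads to $\mathsf{lose}$ with probability $\alpha_{|v|}D(w^i,vb)\mathbf 1\{w^i\ne\bot\}$, and otherwise to $\mathsf{win}$.

Stage-0 probabilities are linear in $1$, $z$, $z\chi(u^i)$ and $z\chi(u^i)^2$. Stage-1 probabilities are linear in $1$ and $\mathbf 1\{w^i\neq\bot\}\chi(w^i)^j$ for $j=0,1,2$. The coefficients are bounded, and each state-action pair has at most three successors. After rescaling, Assumptions 1–3 hold with $d=3m+1$.

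Optimal actions exist at $(i,\cdot)$. If $z=0$, action $w^i$ is optimal. If $z=1$, the value of action $v$ tends to that of $\bot$ as $|v|\to\infty$, so the supremum is attained.

The idea is as follows. When $\hat w^i$ is a prefix of $u^i$, the test for the correct next digit is reached far more often than the other test. That test lowers the weight of nodes far from the longer prefix. Apart from its atom at $\bot$, the belief about $w^i$ therefore follows $u^i$ down the tree. The queries at $(i,?)$ are then centered so close to $u^i$ that they are unlikely ever to lead to $\mathsf{lose}$. The agent reads this as mounting evidence for $z=0$. Appendix C gives the proof.

## 5 Discussions

- **What the full posterior provides.** In the analysis of Li and Luo, value targets control the estimation error. The rest of the observation matters because it keeps the pessimism term at zero. Adding optimism, as in Zhang (2022), is a natural remedy, which we do not analyze.
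- **No finer information about the target is involved.** On the failing runs of Theorem 1 and Proposition 1, every target is 0 or 1 under every model. The update is then the Bernoulli likelihood of $Y_{\ell,h+1}$ with mean $\langle\theta_h,X_{\ell,h}\rangle$.
- **Limitations.** The constant $c$ in Theorem 1 is extremely small, and the dimension is not optimized. Theorem 3 shows the same mechanism on an event of moderate probability, but for a finite time. We do not determine the smallest dimension that allows permanent failure, or whether it can occur under log-concave priors.

## A Proof of Theorem 2

Throughout this appendix, $\Theta^*$ is fixed.

### A.1 Proof of Lemma 1

Draw $\Theta'\sim\mu_\ell$ and put $\Theta^{[h]}=(\theta_0^*,\dots,\theta^*_{h-1},\theta'_h,\dots,\theta'_{H-1})$. Thus $\Theta^{[0]}=\Theta'$ and $\Theta^{[H]}=\Theta^*$.

Let $\pi$ be the optimal policy of $\Theta^{[h+1]}$, and let $V$ be its value function at stage $h+1$. The models $\Theta^{[h]}$ and $\Theta^{[h+1]}$ differ only at stage $h$, and both agree with $\Theta^*$ before it. Hence
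$$\bar V_*^{\Theta^{[h+1]}}-\bar V_*^{\Theta^{[h]}}\le\bar V_\pi^{\Theta^{[h+1]}}-\bar V_\pi^{\Theta^{[h]}}=\mathbb E_{x_h\sim(\Theta^*,\pi)}\langle\theta_h^*-\theta_h',\phi_V(x_h)\rangle .$$

Average over $\Theta'$. The pair $(\pi,V)$ depends only on $\theta'_{h+1},\dots,\theta'_{H-1}$, so independence lets us replace $\theta_h'$ by $\bar\theta_{\ell,h}$.

Let $G$ be the event that $\hat\theta_{\ell,j}=\theta_j^*$ for all $j\le h$. It has probability $p_{\ell,0}\cdots p_{\ell,h}$, and $\Theta^{[h+1]}$ has the law of $\hat\Theta_\ell$ given $G$. The average of the right side is therefore
$$-\mathbb E_\ell\big[\delta_{\ell,h}(\bar\theta_{\ell,h})\mid G\big]\le\sqrt{I_{\ell,h}/(p_{\ell,0}\cdots p_{\ell,h})}.$$
Summing over $h$ proves the lemma. ∎

### A.2 Bounding cumulative pessimism

Condition on the run up to $x_{\ell,h}$, including $\hat\Theta_\ell$. Let $q$ be the true law of $Y_{\ell,h+1}$, and let $\bar q$ be its law averaged over $\mu_{\ell,h}$. Their means differ by $\delta_{\ell,h}(\bar\theta_{\ell,h})$, and
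$$p_{\ell,h}/p_{\ell+1,h}=\bar q(Y_{\ell,h+1})/q(Y_{\ell,h+1}).$$
Apply Lemma 2 of Appendix D with $s=1/2$ and telescope over $\ell$. This gives
$$\sum_\ell\mathbb E\big[p_{\ell,h}^{-1/2}I_{\ell,h}\big]\le2H^2p_h^{-1/2}.$$

The ratios $p_{\ell,j}/p_{\ell+1,j}$ are revealed one stage at a time. Each ratio has conditional mean at most 1, and so does its square root. Therefore
$$\mathbb E\Big[p_{\ell,h}^{-1/2}\prod_{j<h}p_{\ell,j}^{-1}\Big]\le p_h^{-1/2}\prod_{j<h}p_j^{-1}.$$
By Cauchy–Schwarz, the last two bounds yield
$$\sum_{\ell\le L}\mathbb E\sqrt{\frac{I_{\ell,h}}{p_{\ell,0}\cdots p_{\ell,h}}}\le H\sqrt{\frac{2L}{p_0\cdots p_h}}.\tag{2}$$

### A.3 Bounding cumulative estimation error

Fix $h$ and put $s=1/\log(e^2/p_h)\le1/2$. Let $\Lambda_\ell(\theta)$ be the product of the ratios $q_\theta/q_{\theta_h^*}$ over the stage-$h$ targets before episode $\ell$. Lemma 2 and telescoping give, for each $\theta$,
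$$\sum_\ell\mathbb E[\Lambda_\ell(\theta)^s\delta_{\ell,h}(\theta)^2]\le H^2/s.$$
Sum over the $N_h$ values of $\theta$ and keep only the sampled one in each episode:
$$\sum_\ell\mathbb E\big[\Lambda_\ell(\hat\theta_{\ell,h})^s\,\delta_{\ell,h}(\hat\theta_{\ell,h})^2\big]\le N_hH^2/s.$$

Let $W_\ell=\sum_\theta\mu_{1,h}(\theta)\Lambda_\ell(\theta)$, so that $W_\ell\ge p_h$. By Jensen's inequality,
$$\mathbb E_\ell\big[\Lambda_\ell(\hat\theta_{\ell,h})^{-s}\big]=W_\ell^{-1}\sum_\theta\mu_{1,h}(\theta)\Lambda_\ell(\theta)^{1-s}\le W_\ell^{-s}\le e.$$
Cauchy–Schwarz now gives
$$\sum_{\ell\le L}\mathbb E\,\delta_{\ell,h}(\hat\theta_{\ell,h})\le H\sqrt{eN_hL/s}.$$
Together with Lemma 1 and (2), this proves the first claim. The second follows by averaging over the prior, since $\mathbb E(p_0\cdots p_h)^{-1/2}\le\sqrt N$ and $\mathbb E\log(1/p_h)\le\log N$. ∎

## B Proofs of Theorem 3 and Proposition 1

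### B.1 Proof of Theorem 3

Set
$$L_0=\lceil160n^2\log(18n)\rceil,\qquad J=\max\{2L_0,\,48L/U\},\qquad\Delta=1/(20\sqrt J).$$
Choose $C$ so that $L\ge4L_0$. Since $U\ge96$, we have $J\le L/2$. Condition on a true model with $S\ne\emptyset$ and $w=0$. Such models have total prior probability $9/20$.

The belief changes only in the following ways.

- At $\mathsf{write}_i$, both successors have value 1 under every sample, so stage 0 is not updated. If $i\in S$, the stage-1 target eliminates $w=i$.
- At $\mathsf{query}_i$, the agent asks exactly when $\hat w=i$. The stage-0 target then reveals $\mathbf 1\{i\in S\}$, and the stage-1 target eliminates $w=i$.
- At $\mathsf{bet}$, the agent plays action 1 exactly when $\hat S\ne\emptyset$. The odds of each nonempty set against $\emptyset$ are then multiplied by $e^{\pm\eta}$, where $\eta=\log\frac{1+2\Delta}{1-2\Delta}\le5\Delta$.

Until $w=i$ is eliminated, its belief lies in $[1/(20n),1/(18n)]$.

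Generate the outcomes of successive plays of action 1 at $\mathsf{bet}$ in advance. Let $\Lambda_j$ be the product of the first $j$ odds multipliers. Decide whether $\hat S_\ell\neq\emptyset$ by comparing its belief with an independent uniform variable $\xi_\ell$. Consider four events.

1. *No $i\in S$ is ever asked.* The hypothesis $w=i$ survives at most $8n$ episodes in expectation. In each, $i$ is asked with probability at most $1/(8n\cdot18n)$. So this event fails with probability at most $1/18$.
2. *Every $i\notin S$ is asked by episode $L_0$.* Only asking can eliminate such a hypothesis $w=i$. So this event fails with probability at most $n\exp(-L_0/(160n^2))\le1/18$.
3. *$\Lambda_j\le3$ for all $j\le J$.* Over $J$ steps, $\log\Lambda_j$ has drift at most $10\Delta^2J=1/40$ and variance at most $25\Delta^2J=1/16$. By Kolmogorov's inequality, this event fails with probability at most $1/16$.
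4. *At most $J/2$ episodes $\ell\le L$ have $\xi_\ell\le3/U$.* By Markov's inequality, this event fails with probability at most $1/8$.

All four hold with probability more than $1/2$. In that case, only $S$ and $\emptyset$ survive after episode $L_0$, and their odds after $j$ plays of action 1 at $\mathsf{bet}$ are $\Lambda_j/U$.

By induction on $\ell\le L$, at most $L_0+J/2\le J$ samples are nonempty. Indeed, while this bound holds, a nonempty sample after episode $L_0$ requires $\xi_\ell\le3/U$.

Each of the remaining episodes, at least $L/2$ of them, has regret at least $\Delta/2$. Thus
$$\mathfrak B\Re(L)\ge\frac9{20}\cdot\frac12\cdot\frac L2\cdot\frac\Delta2\ge\frac{L}{400\sqrt J},$$
which is the stated bound. ∎

### B.2 Proof of Proposition 1

Take two equally likely models, I and II, as the basis kernels. The initial state has a safe action and a risky action. The risky action leads to $s_{\rm I}$ in model I and to $s_{\rm II}$ in model II. State $s_{\rm I}$ leads to $\mathsf{win}$ in both models. State $s_{\rm II}$ leads to $\mathsf{win}$ in model I and to $\mathsf{lose}$ in model II.

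Let model I be true. A sample of I plays the risky action and values both successors at 1. Both models then give probability 1 to every observed target. A sample of II plays the safe action and also learns nothing. So the belief stays uniform, and the expected regret is $1/4$ per episode. Model I has prior probability $1/2$. ∎

## C Proof of Theorem 1

### C.1 Reduction to a process of counters

Condition on a true model with $z=1$ and all $w^i=\bot$. Such models have total prior probability $\varepsilon2^{-m}$. All estimates below are uniform in $u^1,\dots,u^m$.

Call an episode *quiet* if its sample has $\hat z=0$ and it does not move from a state $(i,?)$ to $\mathsf{lose}$. A sample with $\hat z=0$ plays the safe action at $\mathsf{bet}$, so a quiet episode has regret at least $1/4$.

At $(i,\cdot)$, the unique optimal action of such a sample is $\hat w^i$. The states $\mathsf{check}(i,\hat w^i)$, $\mathsf{test}(i,\hat w^ib)$ and $\mathsf{win}$ all have sampled value exactly 1. So a quiet episode can change the belief in only two ways.

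- A visit to $\mathsf{test}(i,\tau)$ multiplies the weight of each hypothesis $w^i=v$ by $1-\alpha_{|\tau|-1}D(v,\tau)$. The weight of $w^i=\bot$ is unchanged.
- Playing $v\in\mathcal T$ at $(i,?)$ multiplies the weight of each hypothesis with $z=1$ and $i$-th string $u'$ by $1-\gamma_{|v|}D(u',v)$. The weight of $z=0$ is unchanged.

Let $T^i_\ell(\tau)$ and $M^i_\ell(v)$ count these two kinds of event before episode $\ell$. Define the *quiet process* by generating initial states, samples $\hat w$, test visits and counters as if every episode were quiet. This process does not involve the stage-0 belief or $\varepsilon$.

We can build VT-PSRL from it using two further independent uniform variables per episode. One decides $\hat z$, and the other decides whether a query leads to $\mathsf{lose}$. The two processes agree until the first episode that is not quiet.

Until then, the odds of $z=1$ are $\frac{\varepsilon}{1-\varepsilon}\prod_iF^i_\ell$, where
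$$F_\ell^i=\mathbb E_{u'}\prod_v\big(1-\gamma_{|v|}D(u',v)\big)^{M^i_\ell(v)}$$
and $u'$ is a uniform infinite string. Given the whole quiet process, the probability that some episode is not quiet is therefore at most
$$\sum_{i}\sum_v\gamma_{|v|}D(u^i,v)M^i_\infty(v)+\frac{\varepsilon}{1-\varepsilon}\sum_{\ell\ge1}\prod_iF_\ell^i.\tag{3}$$

**Proposition 2.** *There is an absolute constant $C_0$ such that, for each $i$, with probability at least $1-1/(4m)$ the quiet process satisfies:*

*(a) $\sum_v\gamma_{|v|}D(u^i,v)M^i_\infty(v)\le4\sqrt r$;*

*(b) $F^i_\ell\le C_0\,\ell^{-1/610}$ for all $\ell\ge1$.*

With probability at least $3/4$, these bounds hold for every $i$. The first term of (3) is then at most $4m\sqrt r<1/8$. Since $m>610$, the series in the second term is bounded by an absolute constant. Choose $\varepsilon$ so that the second term is at most $1/8$.

Then every episode is quiet with probability at least $1/2$. Hence $\mathfrak B\Re(L)\ge\varepsilon2^{-m}L/8$, which is Theorem 1. It remains to prove Proposition 2.

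### C.2 Concentration of the counters

Fix $i$ and drop it from the notation. We also drop $\ell$ when all quantities refer to the same episode. Define
$$\psi_\tau(v)=-\log\big(1-\alpha_{|\tau|-1}D(v,\tau)\big),\qquad\lambda(v)=\exp\Big(-\sum_\tau T(\tau)\psi_\tau(v)\Big).$$
As a function of $D(v,\tau)$, the quantity $\psi_\tau(v)$ vanishes at zero and has slope between $\alpha_{|\tau|-1}$ and $2\alpha_{|\tau|-1}$.

The unnormalized belief is $4^{-|v|-1}\lambda(v)$ at $v$ and $1/2$ at $\bot$, so its total lies in $[1/2,1]$. Therefore episode $\ell$ starts at a given state $(i,\cdot)$ and plays $v$ with conditional probability
$$\kappa_\ell\,4^{-|v|}\lambda_\ell(v),\qquad\text{where }\ \tfrac1{24m}\le\kappa_\ell\le\tfrac1{12m}$$
and $\kappa_\ell$ does not depend on $v$. Let $Q_\ell(v)$ be the sum of these probabilities over the episodes before $\ell$.

Put $t_v=10(|v|+1)$. We have
$$\sum_v6e^{-t_v}\le\frac1{4m},\qquad\sum_v2\alpha_{|v|}t_v\le r^2.\tag{4}$$
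By Lemma 3 of Appendix D, with probability at least $1-1/(4m)$, the following hold for all $\ell$, $v$ and $b$:
$$\begin{aligned}\tfrac12Q(v)-t_v&\le M(v)\le2Q(v)+t_v,\\ \tfrac12D(u,v\bar b)Q(v)-t_v&\le T(vb)\le2D(u,v\bar b)Q(v)+t_v.\end{aligned}\tag{5}$$
The rest of the proof is deterministic on this event.

Let $u[k]$ be the prefix of $u$ of length $k$. Write $v\succeq v'$ if $v$ extends or equals $v'$. Let $\mathcal T_k$ be the set of nodes whose longest common prefix with $u$ has length $k$. It consists of $u[k]$ and the subtree of the child of $u[k]$ that leaves $u$.

A test $vb$ has *level* $k$ if $v\in\mathcal T_k$, and its *dose* is then $\alpha_{|v|}r^{2k}T(vb)$. Define three quantities:

- $a_k$ is the dose of the test $u[k+1]$;
- $g_k$ is the total dose of all other tests of level $k$;
- $y_k=\alpha_kr^{4k}Q(u[k])$.

By (1), (4) and (5),
$$y_k/40-r^2\le a_k\le2y_k+r^2.\tag{6}$$
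With $K=4r^{-6}$, the increase of $y_k$ in episode $\ell$ is
$$\Delta y_k=r^3\kappa_\ell K^{-k}\lambda_\ell(u[k])\le1.\tag{7}$$

### C.3 The doses stay bounded

**Claim.** *In every episode and for every $k$,*
$$y_k\le r^{-1/2}\quad\text{and}\quad g_k\le r.\tag{8}$$

We first derive three consequences of (8) within a single episode, and then close the induction.

*Coarse tests barely separate nearby nodes.* Let $v,v'\succeq u[k]$. Then
$$|D(v,\tau)-D(v',\tau)|\le r^k\big(\sqrt{D(v,\tau)}+\sqrt{D(v',\tau)}\big).$$
This is at most $2r^{k+j}$ if $\tau$ has level $j\le k$. It is at most $2r^{k+j+1}$ if $\tau=u[j+1]$ with $j<k$.

The tests $\tau\not\succeq u[k+1]$ are those of level at most $k$, other than $u[k+1]$ itself. By (6) and (8), $a_j\le3r^{-1/2}$. Thus
$$\sum_{\tau\not\succeq u[k+1]}T(\tau)\,|\psi_\tau(v)-\psi_\tau(v')|\le\sum_{j<k}4r^{k-j+1}a_j+\sum_{j\le k}4r^{k-j}g_j\le1.\tag{9}$$

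*Nodes off the path fade with their ancestor.* Let $v\in\mathcal T_k$ and $\tau\succeq u[k+1]$. The point $\chi(u[k])$ lies between $\chi(v)$ and $\chi(\tau)$, so $\psi_\tau(v)\ge\psi_\tau(u[k])$. With (9), this gives
$$\lambda(v)\le3\lambda(u[k])\qquad(v\in\mathcal T_k).\tag{10}$$

*Weight moves down the path.* The test $u[k+1]$ contributes at least $a_k/5$ to $\log\big(\lambda(u[k+1])/\lambda(u[k])\big)$. Every strict extension $\tau$ of $u[k+1]$ satisfies
$$D(u[k],\tau)-D(u[k+1],\tau)\ge r^{2k}/10\ge r^{2k+2}/5.$$
So all these tests contribute nonnegatively, and $u[k+2]$ contributes at least $a_{k+1}/5$. With (9) and (6), this gives
$$\lambda(u[k])\le4e^{-(y_k+y_{k+1})/200}\,\lambda(u[k+1]).\tag{11}$$

*Induction.* Statement (8) is trivial in episode 1. Suppose it holds in episodes $1,\dots,\ell$. In each of them, (7) and (11) give
$$e^{y_k/200}\,\Delta y_k\le4K\,e^{-y_{k+1}/200}\,\Delta y_{k+1}.$$
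Sum over these episodes and compare both sides with integrals. Since all increments are at most 1, in episode $\ell+1$ we have
$$e^{y_k/200}-1\le4Ke^{1/100}\le5K.$$
Hence $y_k\le200\log(1+5K)<10^5=r^{-1/2}$.

Summing (10) over the same episodes gives
$$Q(v)\le3\cdot4^{-j}Q(u[k])\qquad(v\in\mathcal T_k,\ |v|=k+j).\tag{12}$$
The tests counted in $g_k$ are of two kinds. One is the sibling of $u[k+1]$, whose factor $D(u,v\bar b)$ in (5) is at most $r^{2k+2}$. The others are, for each $j\ge1$, the $2^j$ tests with a parent in $\mathcal T_k$ of length $k+j$. Their factors are at most $r^{2k}$. By (4), (5) and (12),
$$g_k\le2r^2y_k+6y_k\sum_{j\ge1}(r^2/2)^j+r^2\le6r^2y_k+r^2\le r.$$
This proves the claim. In particular, (9) and (12) hold in every episode.

### C.4 Proof of Proposition 2(a)

For $v\in\mathcal T_k$ of length $k+j$, we have $\gamma_{|v|}D(u,v)\le r^{5k+5j+1}\alpha_k$. By (5) and (12),
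$$\sum_{v\in\mathcal T_k}\gamma_{|v|}D(u,v)M(v)\le3r^{k+1}y_k+\sum_{v\in\mathcal T_k}\gamma_{|v|}t_v.$$
Sum over $k$ and use (4) and (8). The total is at most $4\sqrt r$ in every episode, and therefore also in the limit. ∎

### C.5 Proof of Proposition 2(b)

Fix $k$ and put $\bar y_k=\sum_{v\succeq u[k]}\alpha_{|v|}r^{4k}Q(v)$, so that $\bar y_k\ge y_k$. We bound $-\log\lambda(u[k])$ level by level.

- The tests of each level $j<k$ contribute at most $2r^2a_j+2g_j\le1$.
- By (1), (4) and (5), the tests of all levels $j\ge k$ together contribute at most $8\bar y_k+2r^2$.

While $\bar y_k\le1/10$, the second contribution is at most 1. Using (9) for the tests of level below $k$, we then have
$$\lambda(u[k])\ge e^{-k-1},\qquad\lambda(v)\le e^2\lambda(u[k])\quad\text{for all }v\succeq u[k].$$
In these episodes, therefore,
$$\Delta y_k\ge\frac{r^3(eK)^{-k}}{24em},\qquad\Delta\bar y_k\le\Big(1+e^2\sum_{j\ge1}(r^2/2)^j\Big)\Delta y_k\le2\Delta y_k.$$

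Put $C_1=10m/r^3$. The first inequality shows that $\bar y_k$ exceeds $1/10$ by episode $C_1(eK)^k$. The second shows that $y_k\ge1/20$ when this first happens. From then on, (4) and (5) give
$$\gamma_kM(u[k])\ge r^{1-k}/40-r^3\ge r^{1-k}/50.$$

Take $k=3j$. A uniform string $u'$ extends $u[j]$ with probability $2^{-j}$. Otherwise $D(u',u[3j])\ge r^{2j-2}/20$ by (1). Keeping only the factor $v=u[3j]$ in $F_\ell$, we obtain
$$F_\ell\le2^{-j}+\exp(-r^{-j-1}/1000)\le2^{1-j}\qquad\text{whenever }\ell\ge C_1(eK)^{3j}.$$
Since $(eK)^3\le2^{610}$ and $F_\ell\le1$, it follows that $F_\ell\le4(\ell/C_1)^{-1/610}$ for all $\ell\ge1$. ∎

## D Technical lemmas and facts

Both lemmas are standard.

**Lemma 2.** *Let $q$ and $q'$ be laws on a countable subset of $[0,H]$ whose means differ by $\delta$, and let $Y\sim q$. Then $\mathbb E[q'(Y)/q(Y)]\le1$, and for $0<s\le1/2$,*
$$\mathbb E\big[(q'(Y)/q(Y))^s\big]\le1-s\delta^2/H^2.$$

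*Proof.* The first claim is immediate. Let $\beta=\sum_y\sqrt{q(y)q'(y)}$. Since $t^s\le1-2s+2s\sqrt t$ for $t\ge0$, the second expectation is at most $1-2s(1-\beta)$. By Cauchy–Schwarz, $\mathrm{TV}(q,q')^2\le1-\beta^2\le2(1-\beta)$. Finally, $|\delta|\le H\cdot\mathrm{TV}(q,q')$. ∎

**Lemma 3.** *Let $T_\ell$ be the partial sums of an adapted sequence of indicators, and let $Q_\ell$ be the partial sums of their conditional means. For $t>0$, with probability at least $1-2e^{-t}$,*
$$Q_\ell/2-t\le T_\ell\le2Q_\ell+t\qquad\text{for all }\ell.$$

*Proof.* An indicator $\xi$ with mean $a$ satisfies $\mathbb Ee^{\xi}\le e^{2a}$ and $\mathbb Ee^{-\xi}\le e^{-a/2}$. So $\exp(T_\ell-2Q_\ell)$ and $\exp(Q_\ell/2-T_\ell)$ are nonnegative supermartingales starting at 1. Apply Ville's maximal inequality to each. ∎
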